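# Exact Recovery under Design Jittering: A Short Proof from the Population Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lasso fitted to a half-sample with Gaussian noise added to its design can recover the relevant variables in cases where the ordinary Lasso cannot. Nouraie, Zhu and Muller proved this under an elastic-net irrepresentable condition, and their theorem underlies the recovery guarantees of 2D Stability Selection. Their proof expands the inverse of the random Gram matrix, transfers the irrepresentable condition to that matrix, and bounds the Gaussian error terms one by one. We give a proof without these steps. One inequality bounds the fluctuation of the score at the candidate solution by $4/3$ of its size at the population solution, and this settles both the signs and the support. One tail bound for Gaussian inner products, together with Hoeffding's inequality, supplies the probability. The hypotheses and their constants are unchanged, and one term of the failure probability disappears.

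**Keywords:** Lasso, Support Recovery, Irrepresentable Condition, Design Jittering, Elastic Net, Stability Selection

**MSC 2020 Classification:** Primary 62J07; secondary 62J05, 60E15

## 1 Introduction

### 1.1 Problem and approach

In sparse linear regression, the Lasso may select an irrelevant variable because it is correlated with the relevant ones. Subsampling, as in Stability Selection [2], does not remove this correlation. Nouraie, Zhu and Muller [1] therefore add Gaussian noise to the design of each half-sample and average the selections over several noise levels. They call the procedure *2D Stability Selection* (2D-SS). In expectation the noise contributes a ridge penalty [3], so the relevant irrepresentable condition is that of the elastic net [4].

The main recovery result of [1], its Theorem 3, makes this precise. Under four explicit conditions, a single jittered fit has a unique solution with the correct support and signs, with high probability. We give a simpler proof of that theorem.

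We work with the *score*, the vector of normalised inner products between the columns and the residual. It is the sum of the population elastic-net score and a fluctuation. In the stationarity equations we invert only the population matrix. The fluctuation at the solution then appears on both sides of an inequality, with a factor $1/4$ on the right, and is bounded by rearranging.

### 1.2 Contributions

*(i) A shorter proof.* Theorem 1 below contains Theorem 3 of [1]. Its proof rests on two lemmas of a few lines each and uses no result of [1]. The table compares it with the original proof, the only other one we know.

| Task | Proof in [1] | Proof here |
|---|---|---|
| Excluding irrelevant variables | Neumann bound and resolvent identity, a sample irrepresentable condition, and a separate remainder bound | Lemma 1 |
| Signs of relevant variables | A further expansion of the inverse | The same lemma |
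| Gaussian terms | Five separately treated events, including a truncation of the response noise | Lemma 2, used twice |
| Subsampling | Hoeffding's inequality | The same |
| Uniqueness | Cited from [6] | One identity |

*(ii) A slightly stronger conclusion.* The failure probability $\alpha_I+2\alpha+e^{-n_1/8}$ of [1] becomes $\alpha_I+2\alpha$.

*(iii) Consequences.* The sample irrepresentable condition and the failure result of [1] follow from the same argument (Corollary 1). Recovery by the aggregated procedure follows with no Monte Carlo error term (Corollary 2).

### 1.3 Motivating example

Example 2 of [1], which comes from [4], has five uncorrelated relevant variables of unit variance with coefficients $(-4,-2,0.5,0.6,0.7)$. One irrelevant variable has covariances $(\frac18,\frac14,\frac12,\frac12,\frac12)$ with them. Take the penalty $\lambda=0.05$.

Without jitter, the population fit on the relevant variables leaves the irrelevant one with score $1.125\lambda$, above the entry threshold $\lambda$. With jitter of standard deviation $0.5$, that fit moves to $(-3.16,-1.56,0.36,0.44,0.52)$ and the score falls to $0.5\lambda$. The fit is now far from the true coefficients, but its signs and its score both have room to spare. It is therefore the natural point at which to measure the fluctuation.

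### 1.4 Related work

*Support recovery.* The irrepresentable condition is studied in [5] for the Lasso and in [4] for the elastic net. Like [1], we solve the stationarity equations on the true support and then check optimality. This is the primal–dual witness of Wainwright [6], and our final optimality check is the standard one.

*Measurement error.* Sørensen, Frigessi and Thoresen [7] study the uncorrected Lasso under an irrepresentable condition on the noisy sample Gram matrix. For a corrected Lasso, Datta and Zou [8] compare the inverses of the estimated and latent Gram matrices, much as [1] does. Hirshberg [9] centres errors-in-variables least squares at the minimiser of the expected loss, in order to bound estimation and prediction errors.

*Perturbation and concentration.* The closest method to ours is that of Ravikumar, Wainwright, Raskutti and Yu [10] for the graphical Lasso. They invert the population Hessian and control a nonlinear remainder by Brouwer's theorem. Our remainder is affine, so it can be absorbed into the left-hand side, a standard device for perturbed linear systems [11, Chapter 7]. Lemma 2 is a routine consequence of the $\chi^2$ bounds of [12] and polarisation, which [1] also uses for independent columns. See [13] for general Gaussian quadratic forms.

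### 1.5 Organisation of the paper

Section 2 proves the two lemmas and states the theorem and its consequences. Section 3 discusses the scope of the argument. The appendices prove Theorem 1 and Corollary 1.

## 2 Methodology

**Setting.** The model is that of [1]. The matrix $X_0\in\mathbb R^{n\times p}$ is deterministic, with $|X_{0,ij}|\le K$ and $\Sigma=X_0^\top X_0/n$. The response is $Y=X_0\beta+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$. Let $S$ be the support of $\beta$, with $s=|S|\ge1$ and $z=\operatorname{sign}(\beta_S)$, and let $\Sigma_{SS}$ be invertible.

The observed design is $X=X_0+W_0$, and $I$ is a uniformly random set of $n_1=\lfloor n/2\rfloor\ge1$ rows. The measurement error $W_0$ has i.i.d. $\mathcal N(0,\delta_{\rm obs}^2)$ entries, and the jitter $W\in\mathbb R^{n_1\times p}$ has i.i.d. $\mathcal N(0,\delta^2)$ entries. The objects $I,\varepsilon,W_0,W$ are independent.

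**The jittered fit.** Put $Z=X_I+W=X_{0,I}+\widetilde W$. Given $I$, the entries of $\widetilde W$ are i.i.d. $\mathcal N(0,\nu^2)$, where $\nu^2=\delta_{\rm obs}^2+\delta^2$. For $\lambda>0$, the jittered Lasso minimises
$$Q(\gamma)=\frac1{2n_1}\|Y_I-Z\gamma\|_2^2+\lambda\|\gamma\|_1,\qquad\gamma\in\mathbb R^p.$$
A norm without a subscript is the sup-norm of a vector or the largest absolute row sum of a matrix. Subscripts on $Z$ select columns.

**Population quantities.** Let
$$T=\Sigma_{SS}+\nu^2I_s,\qquad \kappa=\|T^{-1}\|,\qquad M=1+\kappa\|\Sigma_{S^cS}\|,$$
$$v=z+\frac{\nu^2}\lambda\beta_S,\qquad c=\Sigma_{S^cS}T^{-1}v.$$
The population solution on $S$ and its sign margin are
$$\beta^\star=T^{-1}(\Sigma_{SS}\beta_S-\lambda z)=\beta_S-\lambda T^{-1}v,\qquad \theta=\min_{j\in S}z_j\beta_j^\star. \tag{1}$$

### 2.1 The Score around the Population Solution

For $b\in\mathbb R^s$, the score is $F(b)=Z^\top(Y_I-Z_Sb)/n_1\in\mathbb R^p$. Define
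$$\Delta=\frac{Z^\top Z_S}{n_1}-(\Sigma+\nu^2I_p)_{\cdot S},\qquad \xi=\frac{Z^\top(\varepsilon_I-\widetilde W\beta)}{n_1}+\nu^2\beta,$$
and write $\Delta_S$ for the rows of the $p\times s$ matrix $\Delta$ indexed by $S$. Since $Y_I-Z_Sb=(\varepsilon_I-\widetilde W\beta)+Z_S(\beta_S-b)$,
$$F(b)=(\Sigma+\nu^2I_p)_{\cdot S}(\beta_S-b)-\nu^2\beta+e(b),\qquad e(b)=\xi+\Delta(\beta_S-b). \tag{2}$$
We call $e(b)$ the *fluctuation*. By (1), the two blocks of (2) are
$$F_S(b)=\lambda z-T(b-\beta^\star)+e_S(b),\qquad F_{S^c}(b)=\lambda c-\Sigma_{S^cS}(b-\beta^\star)+e_{S^c}(b). \tag{3}$$

**Lemma 1** (The fluctuation bounds itself). *Let $F$ be given by (2), for any vector $\xi$ and any matrix $\Delta$ with $\kappa\|\Delta\|\le1/4$. Put $r=\frac43\|e(\beta^\star)\|$. Then $T+\Delta_S$ is invertible, the equation $F_S(b)=\lambda z$ has exactly one solution $\hat b$, and*
$$\|\hat b-\beta^\star\|\le\kappa r,\qquad\|F_{S^c}(\hat b)-\lambda c\|\le Mr.$$

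*Proof.* If $(T+\Delta_S)h=0$, then $\|h\|=\|T^{-1}\Delta_Sh\|\le\|h\|/4$, so $h=0$. The affine map $F_S$ has linear part $-(T+\Delta_S)$, so $\hat b$ exists and is unique.

Write $e=e(\hat b)$. The first block of (3) gives $\hat b-\beta^\star=T^{-1}e_S$. Therefore
$$\|e\|=\|e(\beta^\star)-\Delta T^{-1}e_S\|\le\|e(\beta^\star)\|+\tfrac14\|e\|,$$
that is, $\|e\|\le r$. Hence $\|\hat b-\beta^\star\|\le\kappa r$. The second block of (3) now gives $\|F_{S^c}(\hat b)-\lambda c\|\le\|\Sigma_{S^cS}\|\kappa r+r=Mr$. ∎

### 2.2 Gaussian Inner Products

We use three classical tail bounds, valid for all $x,t>0$.

- A standard normal variable exceeds $\sqrt{2x}$ in absolute value with probability at most $e^{-x}$.
- A $\chi_m^2$ variable differs from $m$ by more than $2\sqrt{mx}+2x$ with probability at most $2e^{-x}$ [12, Lemma 1].
- Draw $m$ values without replacement from a finite population contained in an interval of length $\ell$. Their mean differs from the population mean by more than $t$ with probability at most $2e^{-2mt^2/\ell^2}$ (Hoeffding [14, Theorem 2 and Section 6]).

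Given $I$, every entry of $\Delta$ and of $\xi$ is, up to a shift, an inner product of two Gaussian vectors. One bound therefore covers them all.

**Lemma 2** (Gaussian inner products). *Let $(U_i,V_i)$, $1\le i\le m$, be independent bivariate normal pairs with a common, possibly singular, covariance matrix. Let their standard deviations be $\sigma_1,\sigma_2$, and suppose $|\mathbb EU_i|\le K_1$ and $|\mathbb EV_i|\le K_2$. For $x>0$ and $u=\sqrt{x/m}$, with probability at least $1-5e^{-x}$,*
$$\frac1m\big|U^\top V-\mathbb E(U^\top V)\big|\le\sqrt2\,(K_1\sigma_2+K_2\sigma_1)\,u+2\sigma_1\sigma_2(u+u^2).$$

*Proof.* Choose $a\in[0,1]$ with $\operatorname{Cov}(U_i,V_i)=(2a-1)\sigma_1\sigma_2$. For independent standard normal vectors $N,N'\in\mathbb R^m$, we may take
$$U=\mathbb EU+\sigma_1\big(\sqrt a\,N+\sqrt{1-a}\,N'\big),\qquad V=\mathbb EV+\sigma_2\big(\sqrt a\,N-\sqrt{1-a}\,N'\big).$$
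Then $U^\top V-\mathbb E(U^\top V)$ is the sum of a centred normal variable, with standard deviation at most $\sqrt m\,(K_1\sigma_2+K_2\sigma_1)$, and
$$\sigma_1\sigma_2\big[a(\|N\|_2^2-m)-(1-a)(\|N'\|_2^2-m)\big].$$
Apply the normal tail bound once and the $\chi^2$ bound twice. ∎

### 2.3 Exact Recovery at One Noise Level

Fix $\alpha,\alpha_I\in(0,1)$, and put $L=\log(8ps/\alpha)$ and $L_p=\log(4p/\alpha)$. The following constants are exactly those of [1]:
$$t_1=2K\nu\sqrt{\frac{2L}{n_1}},\qquad t_2=2\nu^2\Big(\sqrt{\frac{L+1}{n_1}}+\frac{L+1}{n_1}\Big),\qquad u_\Sigma=K^2\sqrt{\frac{2\log(2ps/\alpha_I)}{n_1}},$$
$$\omega=s(t_1+t_2+u_\Sigma),\qquad \rho=\sigma(\sqrt2K+2\nu)\sqrt{\frac{L_p}{n_1}}+\|\beta_S\|_1\Big(\frac{t_1}2+t_2\Big),$$
$$\Gamma=1+2\kappa(\|\Sigma_{S^cS}\|+\omega),\qquad g=\|\Sigma_{SS}\beta_S-\lambda z\|,\qquad\Psi=2\kappa(\kappa g\omega+\omega\|\beta_S\|+\rho).$$

**Theorem 1** (Exact recovery; Theorem 3 of [1]). *In the setting above, let $\eta\in(0,1)$ and assume*

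- *(i) $\|c\|\le1-\eta$;*
- *(ii) $\omega\le\min\{1/(2\kappa),\ \eta/(4\kappa\|v\|M)\}$;*
- *(iii) $\rho\,\Gamma<\eta\lambda/2$;*
- *(iv) $\theta>\Psi$.*

*With probability at least $1-\alpha_I-2\alpha$, the function $Q$ has exactly one minimiser $\hat\beta$. This minimiser has support $S$ and satisfies $\operatorname{sign}(\hat\beta_S)=z$.*

Appendix A contains the proof. Condition (i) is the elastic-net irrepresentable condition. Lemma 2 and conditions (ii)–(iv) make the two errors in Lemma 1 smaller than the margins $\theta$ and $\eta\lambda$.

**Corollary 1** (Sample condition and failure). *Let $\eta\in(0,1)$ and $\widehat\Sigma=Z^\top Z/n_1$.*

*(a) Under (i) and (ii), with probability at least $1-\alpha_I-\alpha$, the matrix $\widehat\Sigma_{SS}$ is invertible and $\|\widehat\Sigma_{S^cS}\widehat\Sigma_{SS}^{-1}v\|\le1-2\eta/3$.*

*(b) Under (ii), (iii) and $\|c\|\ge1+\eta$, with probability at least $1-\alpha_I-2\alpha$, no minimiser of $Q$ has support $S$ and signs $z$.*

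Appendix B contains the proof. Part (a) is Theorem 2 of [1], with $2\eta/3$ in place of $\eta/2$. Part (b) is Lemma 3 of [1], which assumes the stronger bound $\rho\Gamma<\eta\lambda/4$.

### 2.4 Averaged Selection Frequencies

2D-SS makes $B$ jittered fits at each level $\delta$ of a finite grid, whose weights $w_\delta>0$ sum to one. Give each fit at level $\delta$ the weight $w_\delta/B$, and let $\hat f_j$ be the total weight of the fits that select variable $j$. Call a level *good* if (i)–(iv) hold there, and let $\pi$ be the total weight of the good levels.

**Corollary 2** (Recovery by 2D-SS). *Let $\zeta\in(0,1)$ and $q=\pi\big(1-(\alpha_I+2\alpha)/\zeta\big)$. For every $B\ge1$, with probability at least $1-\zeta$,*
$$\hat f_j\ge q\quad(j\in S),\qquad \hat f_k\le1-q\quad(k\notin S).$$
*On this event, thresholding at $1/2$ returns $S$ if $q>1/2$. Cutting the sorted frequencies at their largest gap returns $S$ if $q>2/3$ and $s<p$.*

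*Proof.* By Theorem 1, the fits at good levels that do not select exactly $S$ have expected total weight at most $\pi(\alpha_I+2\alpha)$. By Markov's inequality, with probability at least $1-\zeta$ the fits that select exactly $S$ carry weight at least $q$. This gives both inequalities and the claim about thresholding. If $q>2/3$, the gap between the two groups is at least $2q-1>1/3$, while every gap within a group is at most $1-q<1/3$. ∎

The use of Markov's inequality comes from Proposition 4 of [1], where it is applied to failure probabilities conditional on the data. Applying it to the fits themselves saves the subsequent Monte Carlo estimate.

## 3 Discussion

### 3.1 Summary of the findings

The coefficient error on $S$ and the score error off $S$ are fixed linear functions of one vector, the fluctuation $e(\hat b)$. Bounding that vector once controls both, so no irrepresentable condition is needed for the random Gram matrix. Keeping the noisy columns and the residual $\varepsilon_I-\widetilde W\beta$ intact reduces the Gaussian estimates to a single kind.

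### 3.2 Limitations and future work

The sample-size requirements are those of [1] and remain conservative. The calibration criterion, the false-positive bound and the Gaussian-design theorems of [1] are separate results, which we have not treated. Corollary 2 makes no assumption about the levels that are not good, whereas [1] also gives a data-dependent margin that uses their selection frequencies. Lemma 2 allows any correlation within a pair, which makes correlated measurement error a natural next case.

## Appendix A: Proof of Theorem 1

**Step 1: the fluctuation.** We show, without using (i)–(iv), that with probability at least $1-\alpha_I-2\alpha$,
$$\|\Delta\|\le\omega,\qquad\|\xi\|\le(1+\kappa\omega)\rho. \tag{4}$$

Let $j\le p$, $k\in S$ and $\Sigma_I=X_{0,I}^\top X_{0,I}/n_1$. Conditionally on $I$, apply Lemma 2 to $(Z_j,Z_k)$ with $K_1=K_2=K$, $\sigma_1=\sigma_2=\nu$ and $x=L$. It puts $\Delta_{jk}$ within $t_1+t_2$ of its conditional mean $(\Sigma_I-\Sigma)_{jk}$, except with probability $5e^{-L}$. By Hoeffding's inequality with $\ell=2K^2$, that mean is at most $u_\Sigma$ in absolute value, except with probability $\alpha_I/(ps)$. There are $ps$ entries, $s$ in each row, so
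$$\mathbb P(\|\Delta\|>\omega)\le\alpha_I+5\alpha/8. \tag{5}$$

Next, $\mathbb E(\xi_j\mid I)=0$. Apply Lemma 2 to $(Z_j,\ \varepsilon_I-\widetilde W\beta)$ with $K_1=K$, $K_2=0$, $\sigma_1=\nu$, $\sigma_2\le\sigma+\nu\|\beta_S\|_1$ and $x=L_p\le L$. With $u=\sqrt{L_p/n_1}$, it gives
$$\|\xi\|\le(\sigma+\nu\|\beta_S\|_1)(\sqrt2Ku+2\nu u+2\nu u^2)\le\rho+2\sigma\nu u^2,$$
except with probability $5pe^{-L_p}=5\alpha/4$.

For $k\in S$, positive definiteness gives $\kappa\ge(T^{-1})_{kk}\ge1/T_{kk}$, and $T_{kk}\le K^2+\nu^2$. From this and the definitions,
$$\kappa\ge(K+\nu)^{-2},\qquad\omega\ge t_1+t_2\ge2\nu(K+\nu)u,\qquad\rho\ge\sigma(K+\nu)u.$$
Multiplying these gives $2\sigma\nu u^2\le\kappa\omega\rho$. Since $5/8+5/4<2$, the claim follows. From now on we assume (4).

**Step 2: the margins.** The entries of $z$ and $\beta_S$ have the same signs, so $\|v\|\ge1$. As $M\ge1$, condition (ii) gives $\kappa\omega\le1/4$. Hence Lemma 1 applies, and also $M(1+\kappa\omega)\le\Gamma$. With $d=\|\beta_S-\beta^\star\|$, equations (2) and (4) give
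$$r\le\tfrac43\big((1+\kappa\omega)\rho+\omega d\big).$$
The two expressions in (1) show that $d\le\lambda\kappa\|v\|$ and $d\le\|\beta_S\|+\kappa g$. Using the first bound with (ii) and (iii), and the second with (iv),
$$Mr\le\tfrac43\big(\Gamma\rho+M\omega\lambda\kappa\|v\|\big)<\tfrac43\big(\tfrac12+\tfrac14\big)\eta\lambda=\eta\lambda, \tag{6}$$
$$\kappa r\le\tfrac43\kappa\big(\tfrac54\rho+\omega\|\beta_S\|+\kappa g\omega\big)\le\Psi<\theta.$$
Lemma 1 and (i) now yield $\operatorname{sign}(\hat b)=z$ and $\|F_{S^c}(\hat b)\|<\lambda$.

**Step 3: optimality and uniqueness.** Let $\hat\beta$ equal $\hat b$ on $S$ and zero elsewhere, and write $F=F(\hat b)$. Then $F^\top\hat\beta=\lambda z^\top\hat b=\lambda\|\hat\beta\|_1$. Expanding the square, for every $\gamma\in\mathbb R^p$,
$$Q(\gamma)-Q(\hat\beta)=\frac1{2n_1}\|Z(\gamma-\hat\beta)\|_2^2+\sum_{j=1}^p\big(\lambda|\gamma_j|-F_j\gamma_j\big).$$
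Every term is nonnegative because $\|F\|\le\lambda$. If the right-hand side vanishes, then $\gamma_{S^c}=0$, since $|F_j|<\lambda$ off $S$. It follows that $Z_S(\gamma_S-\hat b)=0$. The matrix $Z_S^\top Z_S/n_1=T+\Delta_S$ is invertible by Lemma 1, so $\gamma=\hat\beta$. ∎

## Appendix B: Proof of Corollary 1

In both parts, (ii) gives $\kappa\omega\le1/4$ as in Step 2.

(a) By (5), we may assume $\|\Delta\|\le\omega$. Apply Lemma 1 with $\xi$ replaced by $0$. By (2), the equation $F_S(b)=\lambda z$ becomes $\widehat\Sigma_{SS}(\beta_S-b)=\lambda v$, so $F_{S^c}(\hat b)=\lambda\widehat\Sigma_{S^cS}\widehat\Sigma_{SS}^{-1}v$. This vector is within $Mr\le\frac43M\omega\lambda\kappa\|v\|\le\eta\lambda/3$ of $\lambda c$, and (i) gives the claim.

(b) Assume (4). Inequality (6) used only (ii) and (iii), so Lemma 1 gives $\|F_{S^c}(\hat b)\|\ge\lambda\|c\|-Mr>\lambda$. A minimiser $(b,0)$ of $Q$ with $\operatorname{sign}(b)=z$ would satisfy the first-order conditions $F_S(b)=\lambda z$ and $\|F_{S^c}(b)\|\le\lambda$. The first forces $b=\hat b$, which contradicts the second. ∎
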